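\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newenvironment{proof}{\noindent{\bf Proof:}\par}{\hspace*{\fill}$\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{How Far is Greediness from Equilibrium?\\
\large Tight Bounds for Large Symmetric Congestion Games with Polynomial Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kuniavsky and Smorodinsky (2011) showed that, among subset-free game forms, the tree representable ones are exactly those on which greedy profiles and pure Nash equilibria coincide in every monotone symmetric congestion game. We determine how much of this equivalence survives on arbitrary game forms in large games. The cost of a resource is a polynomial of degree at most $d$, with nonnegative coefficients, in the fraction of players who use it. The form and the polynomials are fixed, and the number of players tends to infinity. In this limit the average regret in a greedy profile is at most $e^{-4/(d+1)}$ times the average cost, and this constant is best possible. We also find, for every $d$, the exact worst-case ratio of greedy cost to optimal cost. It is $1.459\ldots$ for affine costs and is asymptotic to $2^d/e$, whereas without symmetry it is $(d+1)^{d+1}$. The worst-case ratio of greedy cost to equilibrium cost is asymptotic to $2^d/e$ as well. All lower bounds hold in acyclic networks with one source and one sink, however ties are broken.
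\end{abstract}

\section{Introduction}

Congestion games describe populations that share roads, links or machines. The members of such a population often arrive one after another, take what is cheapest at the moment, and never reconsider.

A {\em game form} is a pair $(R,\Sigma)$, where $R$ is a finite set of resources and $\Sigma\subseteq 2^R$ is a nonempty set of strategies common to all players. Fix an integer $d\ge1$. A {\em scheme of degree $d$} is a triple $\Gamma=(R,\Sigma,\{c_r\}_{r\in R})$, where
\[
c_r(x)=\sum_{j=0}^d\alpha_{rj}x^j,\qquad \alpha_{rj}\ge0,
\]
and every strategy contains a resource with $c_r\not\equiv0$. It is a {\em network scheme} if $R$ is the arc set of an acyclic directed graph and $\Sigma$ is the set of all paths from one source to one sink. Such a form is subset-free: no strategy contains another.

A scheme defines, for each $n$, a symmetric congestion game $G_n$ with $n$ players. A resource with $k$ users costs $c_r(k/n)$ to each of them, and a player pays the sum over her resources.\footnote{Payoffs in the sense of \cite{KS} are the negatives of costs. That paper requires strict monotonicity. Adding $k/n^2$ to the cost of a resource with $k$ users achieves this and changes none of the limits below.} For a profile $s\in\Sigma^n$, let $C(s)$ be the average cost of the players, and let $\OPT(G_n)=\min_sC(s)$. Let $M(s)$ be the average, over the players, of the cost of a best response to the others. The {\em relative regret} of $s$ is
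\[
\reg(s)=\frac{C(s)-M(s)}{C(s)}.
\]
Thus $\reg(s)=0$ if and only if $s$ belongs to the set $NE(G_n)$ of pure Nash equilibria.

A profile is {\em greedy} if the players can be ordered so that each one plays a best response to her predecessors, her successors being absent. The set of greedy profiles is denoted $Z(G_n)$.

\subsection{Known Results}

Pure equilibria exist by Rosenthal \cite{Ros}. Fotakis, Kontogiannis and Spirakis \cite{FKS} proved that greedy profiles are equilibria in series-parallel networks, and Groenland and Sch\"afer \cite{GS} showed that there they minimize Rosenthal's potential. Kuniavsky and Smorodinsky \cite{KS}, building on Fotakis \cite{Fot}, proved that $Z(G)=NE(G)$ holds for all monotone games on a subset-free form precisely when the form is tree representable. On the other subset-free forms, a guarantee for all costs can therefore only be approximate. Their theorem does not say how good the approximation is.

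The cost of greedy play has been studied mainly when players have different strategy sets, under the name of one-round walks from the empty state. For affine costs its worst-case ratio to the optimum is $2+\sqrt5$ \cite{CMS,BFFM}. For higher degrees see \cite{BV,KST}. When players are infinitesimal the ratio is exactly $(d+1)^{d+1}$; see Vinci \cite{Vin} and, for closely related models, Farzad, Olver and Vetta \cite{FOV} and Harks, Heinz and Pfetsch \cite{HHP}. These are the closest results to ours. The upper bound $(d+1)^{d+1}$ applies to large symmetric games, and we know of no better one for arbitrary symmetric forms. For equilibria of infinitesimal players the worst-case ratio, or price of anarchy, is only $\Theta(d/\ln d)$, and it is attained on two parallel links (Roughgarden \cite{Rou}).

\subsection{Our Contribution}

All our theorems concern a fixed scheme of degree $d$ and sufficiently large $n$. We show that the worst-case limiting relative regret of a greedy profile is exactly $e^{-4/(d+1)}$. This is a statement about the average player, and individual players may regret more. We also determine the worst-case limiting ratio $\rho_d$ of greedy cost to optimal cost. Rounded values are as follows.

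\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Degree $d$ & 1 & 2 & 3 & 4 & large $d$\\
\hline
Relative regret of greedy (here) & 0.135 & 0.264 & 0.368 & 0.449 & $e^{-4/(d+1)}$\\
Greedy / optimum, symmetric (here) & 1.46 & 2.29 & 3.92 & 7.13 & $\sim 2^d/e$\\
Greedy / optimum, asymmetric \cite{Vin} & 4 & 27 & 256 & 3125 & $(d+1)^{d+1}$\\
Equilibrium / optimum \cite{Rou} & 1.33 & 1.63 & 1.90 & 2.15 & $\Theta(d/\ln d)$\\
\hline
\end{tabular}
\end{center}

The worst-case ratio of greedy cost to {\em equilibrium} cost is also asymptotic to $2^d/e$. Most of this gap is due to irrevocability. A planner who knows the scheme, but not when arrivals will stop, must lose a factor of at least $2^d/(e(d+3))$ on some network.

Symmetry enters the upper bounds through an identity for the rate at which the cheapest strategy becomes more expensive (Lemma \ref{energy}). It is an analogue of the energy identity for gradient flows \cite{Bre}. We integrate it by completing a square, as in classical proofs of Hardy's inequality. For the lower bounds we build networks in which greedy play follows a prescribed concave load curve. Their analysis uses the standard combination of a Bregman divergence with Gronwall's inequality.

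Section 2 gives examples. Section 3 describes greedy play in the limit and constructs the networks. Section 4 states and proves the bounds.

\section{Examples}

\begin{example}
Greedy play does not approach equilibrium as $n$ grows.

{\rm We use Braess's network \cite{Bra}. Resources $U,V$ cost $x$, resources $U',V'$ cost $1/3$, and $\Sigma=\{UV,UV',U'V\}$. In the limit the first third of the players choose $UV$, and the others split evenly between $UV'$ and $U'V$. The first group ends up paying $4/3$ and the others pay $1$. The average cost is $10/9$ and the relative regret is $1/10$. In equilibrium everybody pays $5/6$.}
\end{example}

\begin{example}
Greedy play can cost exponentially more than equilibrium.

{\rm Let $K=d+1$. Resources $A_1,\dots,A_K$ cost $(Kx)^d$ and resource $W$ costs $d$. A player takes either all of the $A_i$, or one of them together with $W$. If $K$ divides $n$, an even split over the pairs $A_iW$ is an equilibrium of cost $d+1$. Under greedy play, in the limit, the first $1/K$ of the players take all of the $A_i$, and the others split evenly over the pairs. Everybody then pays at least $(2-1/K)^d\ge2^{d-1}$.}
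\end{example}

\begin{example}\label{small}
The restriction to large $n$ is needed.

{\rm In the first example replace $1/3$ by $1/2$ and let $n=2$. The profile $(UV,UV')$ is greedy, and both players pay $3/2$. The first player would pay $1$ on $U'V$. The relative regret is $1/6>e^{-2}$.}
\end{example}

\section{Large Congestion Games}

A {\em flow of mass $t$} is a vector $f\in\mathbb R_+^\Sigma$ with sum $t$. Its loads are $x_r=\sum_{\sigma\ni r}f_\sigma$, the cost of strategy $\sigma$ is $c_\sigma=\sum_{r\in\sigma}c_r(x_r)$, and its total cost is $C(f)=\sum_rx_rc_r(x_r)$. We write $m=\min_\sigma c_\sigma$. The flow is an {\em equilibrium flow} if $f_\sigma>0$ implies $c_\sigma=m$. Let $C^*>0$ be the least cost of a flow of mass $1$.

A {\em plan} is a coordinatewise nondecreasing family $f(t)$, $0\le t\le1$, in which $f(t)$ has mass $t$. Along a plan the functions $f_\sigma(t)$, $x_r(t)$, $c_\sigma(t)$ and $m(t)$ are Lipschitz. A plan is {\em greedy} if, for almost every $t$, $f'_\sigma(t)>0$ implies $c_\sigma(t)=m(t)$. An ordered profile $s$ of $G_n$ defines a plan by $f_\sigma(k/n)=|\{i\le k:s^i=\sigma\}|/n$ and linear interpolation.

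\begin{lemma}\label{limit}
Fix a scheme, and let $s_n$ be ordered profiles of $G_n$ for infinitely many $n$. Along a subsequence their plans converge uniformly to a plan $f$, with $C(s_n)\to C(f(1))$ and $M(s_n)\to m(1)$. If each $s_n$ is greedy in the given order, then $f$ is greedy.

Moreover, $\OPT(G_n)\to C^*$. For $0<t\le1$, every limit point of the flows of Nash equilibria of $\lfloor tn\rfloor$ players, each of mass $1/n$, is an equilibrium flow of mass $t$.
\end{lemma}

\begin{proof}
The Arzel\`a--Ascoli theorem gives the subsequence. One player changes each strategy cost by $O(1/n)$. This and continuity give the limits of $C$ and $M$ and the statement on equilibria. Rounding an optimal flow gives $\OPT(G_n)\to C^*$.

Suppose that the $s_n$ are greedy and that $c_\sigma(t)>m(t)$ in the limit plan. There is a neighborhood of $t$ in which, for all large $n$ in the subsequence, no arriving player chooses $\sigma$. Hence $f_\sigma$ is constant near $t$.
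\end{proof}

Along a plan define
\[
E(t)=\sum_{r,j}\frac{j}{j+1}\,\alpha_{rj}\,x_r(t)^{j+1}.
\]

\begin{lemma}\label{energy}
Every greedy plan satisfies
\begin{equation}\label{cost}
C(f(1))=\int_0^1m\dd t+E(1).
\end{equation}
For almost every $t$ we have $m'=\sum_rc_r'(x_r)(x_r')^2$, and consequently
\begin{equation}\label{square}
m'\ge2\varphi E'-(d+1)\varphi^2E\qquad\text{for all }\varphi\in\mathbb R.
\end{equation}
\end{lemma}

\begin{proof}
Since $\sum_\sigma f'_\sigma=1$, we have $m=\sum_\sigma f'_\sigma c_\sigma=\sum_rx_r'c_r(x_r)$ almost everywhere. So $\int_0^1m=\sum_{r,j}\alpha_{rj}x_r(1)^{j+1}/(j+1)$, which gives (\ref{cost}).

Take $t\in(0,1)$ at which $f$ and $m$ are differentiable and the greedy condition holds. If $f'_\sigma(t)>0$, then the nonnegative function $c_\sigma-m$ vanishes at $t$, so $c'_\sigma(t)=m'(t)$. Therefore
\[
m'=\sum_\sigma f'_\sigma c'_\sigma=\sum_\sigma f'_\sigma\sum_{r\in\sigma}c_r'(x_r)x_r'=\sum_rc_r'(x_r)(x_r')^2 .
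\]
To obtain (\ref{square}), expand $\sum_rc_r'(x_r)(x_r'-\varphi x_r)^2\ge0$ and use $E'=\sum_rc_r'(x_r)x_rx_r'$ and $\sum_rc_r'(x_r)x_r^2\le(d+1)E$.
\end{proof}

\subsection{Which load curves can greedy play produce?}

A {\em menu} is a finite set of {\em options} $(y_j,b_j)$, with $y_j>0$ rational and $b_j\ge0$. One should think of a single congestible good. A player who takes option $j$ uses $y_j$ units of it and pays $b_j+y_ju^d$ when the total use is $u$. We simulate a menu by a network.

Fix $Y>0$ such that all $p_j=Y/y_j$ are integers, and let $P=\max_jp_j$. For a common multiple $K>2P$ of the $p_j$, the network scheme $\Gamma_K$ has the following arcs.
\begin{itemize}
\item There are $K$ vertex-disjoint arcs $A_1,\dots,A_K$, each with cost $(Y/K)(Yx)^d$.
\item For every $j$ and $i\le K-p_j$, an arc of type $j$ leads from the head of $A_i$ to the tail of $A_{i+p_j}$. It has constant cost $b_jp_j/K$.
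\item Free arcs lead from the source to the tail of $A_i$ for $i\le P$, and from the head of $A_i$ to the sink for $i>K-P$.
\end{itemize}
Let $z_i\in[0,Y]$ be $Y$ times the load of $A_i$, and let $\av{\cdot}$ denote the average over $i=1,\dots,K$. For a probability mixture of paths, let $\eta_i$ be $Y$ times the probability of using $A_i$, and let $\beta$ be the expected constant cost. The mixture costs $\beta+\av{\eta z^d}$. Below, limits as $K\to\infty$ are taken with the menu and $Y$ fixed.

\begin{lemma}\label{paths}
{\rm(a)} For every mixture of paths, $(\av\eta,\beta)$ is within $O(1/K)$ of a convex combination of options, uniformly over mixtures.

{\rm(b)} For every option $j$ there is a mixture with $\eta_i=y_j$ for all $i$ and $\beta\le b_j$.
\end{lemma}

\begin{proof}
Consider a path with $n_j$ arcs of type $j$, and put $\omega_j=n_jp_j/K$. Then $1-2P/K\le\sum_j\omega_j\le1$, $\av\eta=Y/K+\sum_j\omega_jy_j$ and $\beta=\sum_j\omega_jb_j$. Normalizing $\omega$ proves (a) for paths, and hence for mixtures. For (b), mix uniformly the $p_j$ paths that visit $A_i,A_{i+p_j},\dots,A_{K-p_j+i}$ by arcs of type $j$, where $1\le i\le p_j$.
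\end{proof}

\begin{lemma}\label{equil}
Let $0<t\le1$, let $(y,b)$ be an option, and put $u=ty$. If $(y,b)$ minimizes $b_j+y_ju^d$ over the menu, then every equilibrium flow of mass $t$ in $\Gamma_K$ costs at most $tb+u^{d+1}+o(1)$.
\end{lemma}

\begin{proof}
The flow divided by $t$ is a mixture with $\eta=z/t$. Parts (b) and (a) of Lemma \ref{paths} give, respectively,
\[
m=\beta+\av{\eta z^d}\le b+y\av{z^d},\qquad b+yu^d\le\beta+\av\eta u^d+O(1/K).
\]
Adding them yields $\av{(z-u)(z^d-u^d)}\le O(1/K)$. Each term is at least $|z_i-u|^{d+1}$ and the $z_i$ are bounded, so $\av{z^d}\to u^d$. The flow costs $tm\le tb+u\av{z^d}$.
\end{proof}

A {\em load curve} is a continuous concave function $X$ on $[0,1]$ with $X(0)=0$, $X'\ge1$ almost everywhere, and $\int_0^1X^{d-1}(X')^2<\infty$. We associate with it
\[
m_X(t)=\int_0^td\,X^{d-1}(X')^2,\qquad E_X=\frac{d}{d+1}X^{d+1},
\]
\[
C_X=\int_0^1m_X\dd t+E_X(1),\qquad b_X=m_X(1)-X(1)^d .
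\]

\begin{proposition}\label{realize}
For every load curve $X$ and $\delta>0$ there is a network scheme of degree $d$ with the following properties.
\begin{enumerate}
\item Every greedy plan has $|m(1)-m_X(1)|<\delta$ and $|C(f(1))-C_X|<\delta$.
\item $C^*<b_X+1+\delta$.
\item If $X(T)\le1$ and $X'=1$ on $(T,1)$ for some $T\in(0,1]$, then every equilibrium flow of mass $1$ costs less than $b_X+1+\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Replace $X'$ by the step function $\min\{k,\lfloor kX'\rfloor/k\}$, which lies between $1$ and $X'$. This preserves the hypothesis of item 3. By dominated convergence, $m_X(1)$, $C_X$ and $b_X$ change by $o(1)$ as $k\to\infty$. So we may assume that $X$ is piecewise linear with finitely many slopes, all rational.

Take the menu of all $(v,B(v))$, where $v$ is $1$ or a slope of $X$ and
\[
B(v)=\max_{0\le t\le1}\big[m_X(t)-vX(t)^d\big]\ge0 .
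\]
The bracket has derivative $(X'-v)(X^d)'$, and $X'$ is nonincreasing. Hence $B(1)=b_X$, and
\begin{equation}\label{envelope}
B(v)+vX(t)^d\ge m_X(t),\quad\text{with equality if }v=X'(t).
\end{equation}
We show that $\Gamma_K$ works for large $K$. Item 2 follows from Lemma \ref{paths}(b) applied to $(1,b_X)$. Under the hypothesis of item 3, this option gives equality in (\ref{envelope}) on all of $[T,1]$. Since $X(T)\le1\le X(1)$, it is a cheapest option at total use $1$, and Lemma \ref{equil} applies.

For item 1, consider a greedy plan. For almost every $t$, the vector $f'(t)$ is a mixture of cheapest paths with $\eta=z'(t)$. Lemma \ref{paths} and (\ref{envelope}) give, for some $\epsilon_K=O(1/K)$ independent of the plan and of $t$,
\[
\beta+\av{z'z^d}\le B(X')+X'\av{z^d},\qquad B(X')+X'X^d\le\beta+\av{z'}X^d+\epsilon_K .
\]
Their sum is $\av{(z'-X')(z^d-X^d)}\le\epsilon_K$. Define
\[
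\Delta(u,v)=\frac{u^{d+1}+d\,v^{d+1}}{d+1}-uv^d,\qquad D(t)=\av{\Delta(z(t),X(t))}.
\]
By the inequality of arithmetic and geometric means, $\Delta\ge0$ on $[0,Y]^2$, with equality only when $u=v$. Expanding both sides shows that
\[
v\big[u^d-v^d-d\,v^{d-1}(u-v)\big]=d\,\Delta(u,v)-\Delta(v,u)\le d\,\Delta(u,v).
\]
Concavity gives $X'/X\le1/t$. Therefore
\[
D'=\av{(z'-X')(z^d-X^d)}+X'\av{z^d-X^d-d\,X^{d-1}(z-X)}\le\epsilon_K+\frac dt\,D,
\]
that is, $(D/t^d)'\le\epsilon_K/t^d$. Also $z_i(t),X(t)\le Yt$, so $D(t)\le(Yt)^{d+1}$. Use the latter bound on $[0,\tau]$ and integrate the former from $\tau$ on. For every $\tau\in(0,1)$ this gives
\[
\max_tD(t)\le Y^{d+1}\tau+\epsilon_K\tau^{-d}.
\]
Letting $K\to\infty$ and then $\tau\to0$ shows that $D\to0$. By compactness of $[0,Y]^2$ we get $\av{|z-X|}\to0$, uniformly in $t$ and over greedy plans.

Every path therefore costs $\beta+\av\eta X^d+o(1)$. By Lemma \ref{paths} and (\ref{envelope}), $m\to m_X$ uniformly. Finally $E(1)=\frac d{d+1}\av{z(1)^{d+1}}\to E_X(1)$, and (\ref{cost}) gives $C(f(1))\to C_X$.
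\end{proof}

\section{Main Result}

We first define the constants. Let $\rho_1$ be a root in $(1,2)$ of
\[
(\rho+2)\ln\frac{\rho}{\rho-1}=4 .
\]
A root exists because the left side tends to infinity at $1$ and equals $4\ln2$ at $2$. For $d\ge2$ and $\xi\ge1$ put
\[
H=\frac{(d+1)\xi^d-1}{d},\qquad L=\frac{2}{(d+1)H},\qquad a=\frac1{\xi-1+H(1-e^{-L})}.
\]
Choose $\xi>1$ such that
\begin{equation}\label{root}
a^d\big[H+(d+1)(\xi-1)\xi^d\big]=(d+1)(H+\xi-1),
\end{equation}
and let $\rho_d=a(H+\xi-1)$. Such a $\xi$ exists. At $\xi=1$ we have $a\ge1/(1-e^{-2/3})>2$, so the left side is the larger one. As $\xi\to\infty$ the left side is $O(\xi)$, while the right side exceeds $\xi^d$. The theorem holds for any choice of root, so $\rho_d$ does not depend on the choice.

\begin{theorem}\label{main}
Let $d\ge1$ and $\varepsilon>0$.

{\rm(a)} For every scheme of degree $d$ and all sufficiently large $n$, every $s\in Z(G_n)$ satisfies
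\[
\reg(s)\le e^{-4/(d+1)}+\varepsilon\qquad\text{and}\qquad\frac{C(s)}{\OPT(G_n)}\le\rho_d+\varepsilon .
\]

{\rm(b)} For each of the following inequalities there is a network scheme of degree $d$ in which it holds for all sufficiently large $n$, all $s\in Z(G_n)$ and all $s^*\in NE(G_n)$:
\[
\reg(s)\ge e^{-4/(d+1)}-\varepsilon,\qquad\frac{C(s)}{\OPT(G_n)}\ge\rho_d-\varepsilon,\qquad\frac{C(s)}{C(s^*)}\ge\Big(\frac{2d}{d+1}\Big)^d-\varepsilon .
\]
\end{theorem}

\begin{corollary}
As $d\to\infty$, both $\rho_d$ and the worst-case limiting ratio of greedy cost to equilibrium cost, over schemes of degree $d$, are $(1+o(1))\,2^d/e$.
\end{corollary}

\begin{proof}
By the theorem both quantities lie between $(2d/(d+1))^d>2^d/e$ and $\rho_d$. It remains to bound $\rho_d$ from above. Put $u=1/a>\xi-1$. Since $(d+1)\xi^d=dH+1$, equation (\ref{root}) reads
\[
(d+1)u^d=1+d\,\frac{H(\xi-1)}{H+\xi-1}.
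\]
The right side is less than $1+du$, which forces $u<1$. It is at least $1$, so $a\le(d+1)^{1/d}$. As $H\ge1$, we have $H(1-e^{-L})\ge HL(1-L/2)\ge2d/(d+1)^2$. Thus $u<1$ gives $\xi<2-2d/(d+1)^2$, and
\[
\rho_d\le(d+1)^{1/d}\Big[\frac{d+1}{d}\,2^d\Big(1-\frac d{(d+1)^2}\Big)^d+1\Big]=(1+o(1))\frac{2^d}e .
\]
\end{proof}

We prove Theorem \ref{main} through two propositions on greedy plans, one for each part.

\subsection{The Bounds Hold for Every Game Form}

Let $q>0$ and $0<T\le1$, and write $w(t)=\ln(1+t/q)$. A pair $(X,h)$ is {\em calibrated} if $X$ is a load curve that is continuously differentiable on $(0,1]$, $h$ is continuous and positive on $[0,1]$, and:
\begin{itemize}
\item on $[0,T]$, $h=q+t$ and $X$ is a constant multiple of $w^{2/(d+1)}$;
\item on $(T,1)$, $X'=1$ and $h'=-1-(d-1)h/X$.
\end{itemize}
Note that $X=w^{2/(d+1)}$ is concave and increasing, and that for it $X^{d-1}(X')^2$ is a multiple of $(q+t)^{-2}$, hence integrable. Put $\psi=2hX'/X$.

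\begin{lemma}\label{calib}
For a calibrated pair and any greedy plan of a scheme of degree $d$,
\[
\int_0^1hm'\dd t\ \ge\ \psi(1)E(1)+\int_T^1(1-h')\frac EX\dd t .
\]
Equality holds if $(m,E)$ is replaced by $(m_X,E_X)$.
\end{lemma}

\begin{proof}
Apply (\ref{square}) with $\varphi=X'/X$ and multiply by $h$. This gives
\[
hm'\ge(\psi E)'+gE,\qquad\text{where }g=-\psi'-(d+1)h\varphi^2 .
\]
On $(0,T)$ we have $w'=1/h$, $\varphi=2/((d+1)hw)$ and $\psi=4/((d+1)w)$, so $g=0$. On $(T,1)$ we have $\varphi=1/X$, so
\[
g=-\frac{2h'}X-\frac{(d-1)h}{X^2}=\frac{1-h'}X .
\]
The function $\psi$ is continuous at $T$. Near $0$ we have $\psi=O(1/t)$, and $E=O(t^2)$ because $x_r\le t$. Integration proves the inequality.

For the pair $(m_X,E_X)$ we have $m_X'=d\,X^{d+1}\varphi^2$ and $E_X'=d\,X^{d+1}\varphi$, so (\ref{square}) is an equality. Also $E_X=O(t^2)$, and the same computation gives equality.
\end{proof}

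Given a calibrated pair, let $\lambda$ be the measure on $[0,1]$ with density $1-h'$ and an additional atom of size $h(1)$ at $t=1$. It is nonnegative, is supported in $[T,1]$, and has total mass $1+q$.

\begin{lemma}\label{pair}
There is a calibrated pair with $1+q=\rho_d$ such that
\begin{equation}\label{two}
\psi(1)=1+\frac{h(1)}{X(1)}\qquad\text{and}\qquad\int X^d\dd\lambda=(d+1)\rho_d .
\end{equation}
\end{lemma}

\begin{proof}
{\bf Case 1 - $d=1$.} Take $T=1$, $q=\rho_1-1$ and $X=2w/w(1)$. By the definition of $\rho_1$, we have $\psi(1)=2/w(1)=1+\rho_1/2$. The measure $\lambda$ is an atom of size $\rho_1$ at $1$, and $X(1)=2$. This gives (\ref{two}). Since $X'(1)=(1+\rho_1/2)/\rho_1>1$, the function $X$ is a load curve.

{\bf Case 2 - $d\ge2$.} Take $q=aHe^{-L}$ and $T=aH(1-e^{-L})$. Then
\[
q+T=aH,\qquad w(T)=L,\qquad1-T=a(\xi-1),\qquad1+q=\rho_d .
\]
On $[0,T]$ let $X=a(w/L)^{2/(d+1)}$ and $h=q+t$. On $[T,1]$ let
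\[
X=a+t-T,\qquad h=\Lambda X^{1-d}-\frac Xd,\qquad\text{where }\Lambda=\frac{d+1}d(a\xi)^d .
\]
The left derivative of $X$ at $T$ is $2a/((d+1)L(q+T))=1$, and both formulas give $h(T)=aH$. On $[T,1]$ we have $X\le a\xi$, so $h>0$, and differentiation gives $h'=-1-(d-1)h/X$. The pair is therefore calibrated.

Now $h(1)=X(1)=a\xi$ and $\psi(1)=2$, which is the first identity. On $(T,1)$ we have $(1-h')X^d=\frac{d+1}dX^d+(d-1)\Lambda$. Hence
\begin{align*}
\int X^d\dd\lambda&=\frac{(a\xi)^{d+1}-a^{d+1}}d+(d-1)\Lambda a(\xi-1)+(a\xi)^{d+1}\\
&=a^{d+1}\big[H+(d+1)(\xi-1)\xi^d\big],
\end{align*}
which equals $(d+1)\rho_d$ by (\ref{root}).
\end{proof}

\begin{proposition}\label{upper}
Every greedy plan of a scheme of degree $d$ satisfies
\[
m(1)\ge\big(1-e^{-4/(d+1)}\big)C(f(1))\qquad\text{and}\qquad C(f(1))\le\rho_dC^*.
\]
\end{proposition}

\begin{proof}
For the first bound take a calibrated pair with $T=1$ and $q=1/(e^{4/(d+1)}-1)$, scaling $X$ so that $X'(1)=1$. Then $\psi(1)=1$. Integration by parts and Lemma \ref{calib} give
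\[
(1+q)m(1)-\int_0^1m\dd t=q\,m(0)+\int_0^1hm'\dd t\ge E(1).
\]
By (\ref{cost}),
\begin{equation}\label{first}
C(f(1))\le(1+q)m(1)=\frac{m(1)}{1-e^{-4/(d+1)}} .
\end{equation}

For the second bound take the pair of Lemma \ref{pair}. Integration by parts, Lemma \ref{calib} and the first identity in (\ref{two}) give
\[
\int m\dd\lambda-\int_0^1m\dd t=q\,m(0)+\int_0^1hm'\dd t\ge E(1)+\int\frac EX\dd\lambda .
\]
By (\ref{cost}),
\begin{equation}\label{second}
C(f(1))\le\int\Big(m-\frac EX\Big)\dd\lambda .
\end{equation}
Let $o_r$ be the loads of an optimal flow of mass $1$. Averaging over its strategies shows that $m(t)\le\sum_{r,j}\alpha_{rj}o_rx_r(t)^j$. The inequality of arithmetic and geometric means gives
\[
o_rx_r^j\le\frac{X^jo_r^{j+1}}{j+1}+\frac j{j+1}\cdot\frac{x_r^{j+1}}X,
\qquad\text{and so}\qquad
m-\frac EX\le\sum_{r,j}\alpha_{rj}o_r^{j+1}\frac{X^j}{j+1}.
\]
For $0\le j\le d$, H\"older's inequality, (\ref{two}) and Bernoulli's inequality give
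\[
\int X^j\dd\lambda\le\rho_d(d+1)^{j/d}\le\rho_d(j+1).
\]
The right side of (\ref{second}) is therefore at most $\rho_d\sum_{r,j}\alpha_{rj}o_r^{j+1}=\rho_dC^*$.
\end{proof}

\subsection{The Bounds are Tight}

\begin{proposition}\label{lower}
Let $\varepsilon>0$. For each of the following inequalities there is a network scheme of degree $d$ in which it holds for every greedy plan $f$ and every equilibrium flow $f^*$ of mass $1$:
\[
\frac{m(1)}{C(f(1))}<1-e^{-4/(d+1)}+\varepsilon,\qquad\frac{C(f(1))}{C^*}>\rho_d-\varepsilon,\qquad\frac{C(f(1))}{C(f^*)}>\Big(\frac{2d}{d+1}\Big)^d-\varepsilon .
\]
\end{proposition}

\begin{proof}
In each case we exhibit a load curve and apply Proposition \ref{realize} with a small $\delta$.

For the first inequality take the curve used for (\ref{first}). Since $m_X(0)=0$ and Lemma \ref{calib} is an equality for $(m_X,E_X)$, the derivation of (\ref{first}) gives $m_X(1)=(1-e^{-4/(d+1)})C_X$.

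For the second take the curve of Lemma \ref{pair}. For the same reasons, (\ref{second}) is an equality for $(C_X,m_X,E_X)$. On $[T,1]$ we have $m_X=b_X+X^d$. By (\ref{two}),
\[
C_X=\int\Big(b_X+\frac{X^d}{d+1}\Big)\dd\lambda=\rho_d\,(b_X+1).
\]

For the third let $T=2/(d+1)$, with $X=(t/T)^{2/(d+1)}$ on $[0,T]$ and $X=1+t-T$ on $[T,1]$. This is a load curve with $X(T)=X'(T)=1$, so item 3 of Proposition \ref{realize} applies. On $(0,T)$ we have $m_X'=d$, so
\[
b_X+1=m_X(T)=\frac{2d}{d+1}=X(1).
\]
Concavity gives $m_X\ge X'X^d$, and hence $C_X\ge X(1)^{d+1}$. Thus $C_X/(b_X+1)\ge(2d/(d+1))^d$.
\end{proof}

Theorem \ref{main} follows from Propositions \ref{upper} and \ref{lower}. Indeed, if one of its inequalities failed for infinitely many $n$, Lemma \ref{limit} would produce a greedy plan, and where needed an equilibrium flow, violating the corresponding proposition.

\subsection{Irrevocability Forces an Exponential Gap}

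On a tree representable form, every initial segment of a greedy profile is an equilibrium of the players present. On an arbitrary scheme of degree $d$ and for fixed $t\in(0,1]$, the first $\lfloor tn\rfloor$ greedy players pay at most $\rho_d+o(1)$ times their optimal cost. This follows from Proposition \ref{upper} applied to the costs $c_r(tx)$. The next theorem shows that no sequence of irrevocable choices improves this guarantee by more than a factor $O(d)$.

\begin{theorem}\label{planner}
Let $d\ge2$ and $\gamma=2^d/(e(d+3))$. There are a network scheme of degree $d$ and a finite set $\mathcal T\subset(0,1]$ such that the following holds for all sufficiently large $n$. For every sequence $(s^1,\dots,s^n)\in\Sigma^n$ there is $t\in\mathcal T$ for which $(s^1,\dots,s^{\lfloor tn\rfloor})$ costs more than $\gamma$ times every Nash equilibrium of $\lfloor tn\rfloor$ players. In both profiles a resource with $k$ users costs $c_r(k/n)$.
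\end{theorem}

\begin{proof}
Put $N=d+3$ and $\theta_0=2(N/e)^{1/(d+1)}$, so that $\theta_0^{d+1}=2\gamma N^2$. Since $e<N<e(5/4)^{d+1}$, we have $2<\theta_0<5/2$. From $(1-2/N)^{d+1}>e^{-2}$ and $\theta_0/(\theta_0-1)\ge4/\theta_0$ we get
\[
\Big[\Big(1-\frac2N\Big)\frac{\theta_0}{\theta_0-1}\Big]^{d+1}>\frac{4^{d+1}}{e^2\,\theta_0^{d+1}}=2\gamma .
\]
Choose a rational $\theta\in(\theta_0,5/2)$, and put $Q=\theta^{d+1}$ and $\gamma'=Q/(2N^2)>\gamma$. If $\theta$ is close to $\theta_0$ and the integer $J$ is large, then
\begin{equation}\label{series}
\Big[\Big(1-\frac2N\Big)\sum_{i=0}^J\theta^{-i}\Big]^{d+1}>2\gamma' .
\end{equation}
Note that $N/\theta>2$ and $Q/N>2^{d+1}/e>2$. Define the menu and the set $\mathcal T=\{t_0,\dots,t_J\}$ by
\[
y_i=(N/\theta)^i,\qquad b_i=(N/Q)^i,\qquad t_i=N^{-i}\qquad(0\le i\le J).
\]
At total use $t_iy_i=\theta^{-i}$, option $i+k$ costs $b_i[(N/Q)^k+(N/\theta)^k]$. Over the integers this is least at $k=0$. By Lemma \ref{equil}, equilibrium flows of mass $t_i$ in $\Gamma_K$ cost at most $2Q^{-i}+o(1)$. By Lemma \ref{limit}, and since $\gamma'>\gamma$, it suffices to show that for large $K$ no plan satisfies
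\[
C(f(t_i))\le2\gamma'Q^{-i}\qquad\text{for all }0\le i\le J .
\]

Suppose that a plan does. Replace each path by the convex combination of options given by Lemma \ref{paths}(a). This yields nondecreasing masses $\mu_j(t)$ with sum $t$. By Jensen's inequality,
\[
C(f(t))\ge\sum_jb_j\mu_j(t)+\Big(\sum_jy_j\mu_j(t)\Big)^{d+1}-o(1).
\]
Every option $j<i$ has $b_j\ge b_iQ/N$. Hence
\[
\sum_{j<i}\mu_j(t_i)\le\frac{2\gamma'Q^{-i}N}{b_iQ}+o(1)=\frac{t_i}N+o(1).
\]
Of the mass arriving in $(t_i/N,t_i]$, at least $(1-2/N)t_i-o(1)$ therefore takes options $j\ge i$, for which $y_j\ge y_i$. These intervals are disjoint, so
\[
\sum_jy_j\mu_j(1)\ge\Big(1-\frac2N\Big)\sum_{i=0}^J\theta^{-i}-o(1).
\]
By (\ref{series}), $C(f(1))>2\gamma'$ for large $K$. This contradicts the assumption for $i=0$.
\end{proof}

\section{Summary}

Tree representable forms make greedy profiles and equilibria coincide. On arbitrary symmetric forms, with polynomial costs of degree at most $d$ and nonnegative coefficients, an approximate relation remains in the limit of many players. The relative regret of greedy play is at most $e^{-4/(d+1)}$, and its cost is at most $\rho_d\sim2^d/e$ times the optimum. Neither constant can be improved, even in acyclic networks with one source and one sink.

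Three questions remain open. For fixed $d$ we locate the worst-case ratio of greedy cost to equilibrium cost only between $(2d/(d+1))^d$ and $\rho_d$. The best guarantee for an irrevocable planner is determined only up to a factor $O(d)$. Finally, Example \ref{small} shows that the regret bound fails for few players, and we have not determined the constants that hold for all $n$.

\begin{thebibliography}{99}

\bibitem{BFFM} Bil\`o V., A. Fanelli, M. Flammini and L. Moscardelli, 2011, Performance of one-round walks in linear congestion games, Theory of Computing Systems 49.

\bibitem{BV} Bil\`o V. and C. Vinci, 2022, The impact of selfish behavior in load balancing games, arXiv:2202.12173.

\bibitem{Bra} Braess D., 1968, \"Uber ein Paradoxon aus der Verkehrsplanung, Unternehmensforschung 12.

\bibitem{Bre} Br\'ezis H., 1973, Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland.

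\bibitem{CMS} Christodoulou G., V. Mirrokni and A. Sidiropoulos, 2012, Convergence and approximation in potential games, Theoretical Computer Science 438.

\bibitem{FOV} Farzad B., N. Olver and A. Vetta, 2008, A priority-based model of routing, Chicago Journal of Theoretical Computer Science.

\bibitem{Fot} Fotakis D., 2010, Congestion games with linearly independent paths: convergence time and price of anarchy, Theory of Computing Systems 47, 113--136.

\bibitem{FKS} Fotakis D., S. Kontogiannis and P. Spirakis, 2005, Symmetry in network congestion games: pure equilibria and anarchy cost, WAOA 2005, Lecture Notes in Computer Science 3879, 161--175.

\bibitem{GS} Groenland C. and G. Sch\"afer, 2018, The curse of ties in congestion games with limited lookahead, arXiv:1804.07107.

\bibitem{HHP} Harks T., S. Heinz and M. Pfetsch, 2009, Competitive online multicommodity routing, Theory of Computing Systems 45.

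\bibitem{KST} Klimm M., D. Schmand and A. T\"onnis, 2018, The online best reply algorithm for resource allocation problems, arXiv:1805.02526.

\bibitem{KS} Kuniavsky S. and R. Smorodinsky, 2011, Greediness and equilibrium in congestion games, arXiv:1111.6156.

\bibitem{Ros} Rosenthal R. W., 1973, A class of games possessing pure-strategy Nash equilibria, International Journal of Game Theory 2, 65--67.

\bibitem{Rou} Roughgarden T., 2003, The price of anarchy is independent of the network topology, Journal of Computer and System Sciences 67.

\bibitem{Vin} Vinci C., 2019, Non-atomic one-round walks in congestion games, Theoretical Computer Science 764.

\end{thebibliography}
\end{document}
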